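# Constrained Weighted Bayesian Bootstrap on Arbitrary Sets: Sharp Rates in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosen and Xu (2026) showed that draws from the constrained weighted Bayesian bootstrap are asymptotically normal when the dimension is fixed and the constraints are smooth equalities of full rank. We remove the regularity conditions on the constraints, strengthen the approximation to total variation, and determine its worst-case rate. Uniformly over closed constraint sets and nonsmooth priors, the bootstrap law is close to that of a Gaussian vector passed through a proximal map. For $n$ observations, $p$ parameters and a union of $K$ convex sets, the error is at most of order $p\{\min(p,1+\log K)/n\}^{1/2}$. We prove a matching lower bound for every $K$. The sample size required is therefore $n\gg p^2$ for convex constraints and $n\gg p^3$ for arbitrary ones. We also show that the bootstrap merges with the true constrained posterior on smooth manifolds, and we identify its limiting error under inequality constraints.

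## 1 Introduction

Order restrictions, sparsity and low rank are routinely imposed on statistical models, and optimization software handles many such constraints well. Quantifying the uncertainty of the resulting estimates is harder. Normal approximations fail near corners and crossings of the constraint set, and posterior simulation on such sets can be slow.

The weighted likelihood bootstrap of Newton and Raftery (1994) replaces simulation by repeated maximization of a randomly weighted likelihood. Rosen and Xu (2026) add a prior and a constraint to obtain the constrained weighted Bayesian bootstrap (CWBB). Their main result, Theorem 2, gives a normal limit for a correctly specified model of fixed dimension, under twice differentiable equality constraints with full-rank Jacobian. It gives no rate and does not compare the draws with the posterior.

Stronger results are available without constraints. Lyddon et al. (2019) allow misspecification. Pompe (2021, Corollary 1) obtains convergence in total variation from an Edgeworth expansion, for smooth priors in fixed dimension. In growing dimension, Spokoiny and Zhilova (2015) justify a weighted bootstrap of the likelihood ratio when $p^3/n$ is small, and Katsevich (2023) proves Bernstein–von Mises theorems for posteriors when $p^2/n$ is small. Ng and Newton (2022) and Nie and Ročková (2023) treat particular sparsity penalties in linear models.

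With constraints, the classical theory gives weak limits through tangent cones (Chernoff, 1954; Geyer, 1994; Shapiro, 2000; Lee et al., 2026). The bootstrap need not reproduce those limits at a boundary (Andrews, 2000; Fang and Santos, 2019). For posteriors, Brunel (2026) treats convex constraints and Tang et al. (2023) treat manifolds, while Astfalck et al. (2026) study posteriors projected onto the constraint set. The closest precedent for our approximation is Everink et al. (2023). In a linear Gaussian model, their constrained least squares with Gaussian perturbations samples an obliquely projected posterior exactly.

In this work we show that this identity holds approximately, in total variation, for Dirichlet weights, general smooth likelihoods and all closed constraint sets. We also find how the worst-case error depends on the dimension and on the nonconvexity of the set.

## 2 Methods

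Let $X_1,\dots,X_n$ be independent and identically distributed. Write $\ell(x,\theta)=\log f_\theta(x)$ and $\ell_i(\theta)=\ell(X_i,\theta)$ for $\theta\in\mathbb R^p$. The target $\theta_0$ satisfies $\mathbb E\nabla\ell(X,\theta_0)=0$. Put
$$J=-\mathbb E\nabla^2\ell(X,\theta_0),\qquad \Sigma=\operatorname{cov}\nabla\ell(X,\theta_0),\qquad S_n(\theta)=n^{-1}\sum_i\nabla\ell_i(\theta),$$
and $\|u\|_J^2=u^\top Ju$. The model may be misspecified, so $\Sigma$ and $J$ may differ.

Given a constraint set $\tilde\Theta$ and a prior $\pi$, a CWBB draw is
$$\check\theta_n\in\operatorname*{arg\,max}_{\theta\in\tilde\Theta}\Big\{\sum_i w_i\ell_i(\theta)+\log\pi(\theta)\Big\},\qquad w\sim n\times\mathrm{Dirichlet}(1,\dots,1).\tag{1}$$
Let $B_n$ be its law given the data. We compare $B_n$ with the conditional law $Q_n$ of
$$\operatorname*{arg\,min}_{\theta\in\tilde\Theta}\Big\{\frac n2\|\theta-\xi\|_J^2-\log\pi(\theta)\Big\},\qquad \xi\sim N\{\theta_0+J^{-1}S_n(\theta_0),\ n^{-1}J^{-1}\Sigma J^{-1}\}.\tag{2}$$
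Ties are broken by any Borel rule. Under a flat prior, (2) is a nearest point of $\tilde\Theta$ to $\xi$.

Like Rosen and Xu, who analyze a consistent solution of (1), we work locally. We assume that $\tilde\Theta$ lies in a small closed ball $U$ about $\theta_0$ whose radius does not shrink with $n$. For a larger set, the results apply to $\tilde\Theta\cap U$, and the error for the global maximizer increases by at most $\mathrm{pr}(\check\theta_n\notin U\mid X_{1:n})$.

**Definition 1.** Fix $M\ge1$. Let $g=-\log\pi$ on $\tilde\Theta$ and $g=\infty$ elsewhere. The pair $(\tilde\Theta,\pi)$ belongs to $\mathcal P_n(\infty)$ if $\tilde\Theta\subset U$ is closed, $g$ is lower semicontinuous, $g(\theta_0)$ is finite, and
$$g(\theta)\ge g(\theta_0)-Mp-\tfrac n8\|\theta-\theta_0\|_J^2\quad\text{for all }\theta.\tag{3}$$
It belongs to $\mathcal P_n(K)$, for $K<\infty$, if in addition $g=\min_{j\le K}g_j$, where each $g_j+\frac n8\|\cdot\|_J^2$ is convex and lower semicontinuous.

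With a flat prior, $\mathcal P_n(\infty)$ contains every closed subset of $U$ that contains $\theta_0$, and $\mathcal P_n(K)$ contains those that are unions of $K$ closed convex sets. Inequality (3) only prevents the prior from overwhelming the likelihood.

**Illustrative example.** Take $X_i\sim N(\theta_0,1)$ with $\theta_0=0$, a flat prior and the constraint $\theta\ge0$. Then $Q_n$ has an atom at zero of mass $\Phi(-n^{1/2}\bar X)$, which is uniformly distributed on $(0,1)$ for every $n$. An active inequality thus behaves differently from an equality, and the approximating law must be allowed to depend on the data.

## 3 Theory

The regularity conditions are stated in the Supplementary Material. Condition 1 asks for two derivatives of the log-likelihood with integrable envelopes, and follows from the conditions of Rosen and Xu. Condition 2 adds moment bounds with a constant $M$. Neither concerns the constraint set, and both allow discrete data.

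**Theorem 1.** *Under Condition 1, if $U$ is small enough, then*
$$\sup_{(\tilde\Theta,\pi)\in\mathcal P_n(\infty)}d_{\rm TV}(B_n,Q_n)\to0\quad\text{in probability.}$$

For $1\le K\le\infty$, define
$$\kappa=\min(p,\,1+\log K).$$

**Theorem 2.** *There are $r_0,C>0$, depending only on $M$, such that under Condition 2, with $U$ of radius at most $r_0$,*
$$\mathbb E\sup_{(\tilde\Theta,\pi)\in\mathcal P_n(K)}d_{\rm TV}(B_n,Q_n)\le C\,p\,(\kappa/n)^{1/2}$$
*for all $n$, $p$ and $K$.*

The proofs bound both suprema by measurable functions of the data. The set and the prior may therefore depend on the data, as they do after tuning.

**Theorem 3.** *Let $M$ be a sufficiently large absolute constant, and fix the radius of $U$. There are $c,n_0>0$ such that, whenever $n\ge n_0$, $2\le p\le n^{1/2}$ and $1\le K\le\infty$,*
$$\mathbb E\,d_{\rm TV}(B_n,Q_n)\ge c\min\{1,\ p\,(\kappa/n)^{1/2}\}$$
*for some correctly specified model satisfying Condition 2 and some nonrandom member of $\mathcal P_n(K)$ with a flat prior.*

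In this range, the worst-case error therefore vanishes exactly when $p^2\kappa=o(n)$. The cost of nonconvexity grows like $(\log K)^{1/2}$ and stops growing once $K$ is exponential in $p$.

We next compare CWBB with Bayesian procedures. Let $\Pi_n$ be the unconstrained posterior on $U$, and let $\Pi_n^{\rm proj}$ be its image under a nearest-point map onto $\tilde\Theta$ for the norm $\|\cdot\|_J$. Constants in the corollaries may also depend on the radius of $U$.

**Corollary 1.** *Suppose that Condition 1 holds with $\Sigma=J$, that $U$ is small enough, and that $\log\pi$ is $C^2$ near $U$.*

*(i) Uniformly over closed sets with $\theta_0\in\tilde\Theta\subset U$, we have $d_{\rm TV}(B_n,\Pi_n^{\rm proj})\to0$ in probability.*

*(ii) Suppose that the assumptions of Theorem 2 hold and that $\|\nabla\log\pi\|,\|\nabla^2\log\pi\|\le Mp$ on $U$. Then the bound of Theorem 2 holds for $d_{\rm TV}(B_n,\Pi_n^{\rm proj})$, over such sets that are unions of $K$ closed convex sets, or over all of them if $K=\infty$.*

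*(iii) If $\tilde\Theta$ has positive volume and a Lebesgue-null boundary, then*
$$\big|d_{\rm TV}\{B_n,\Pi_n(\cdot\mid\tilde\Theta)\}-\Pi_n(U\setminus\tilde\Theta)\big|\le d_{\rm TV}(B_n,\Pi_n^{\rm proj}).$$

Under inequality constraints, the error of CWBB as a sampler of the constrained posterior is thus asymptotically the unconstrained posterior probability that a constraint is violated.

Now consider an equality constraint $h(\theta)=0$. Assume that $h$ is $C^2$, that $h(\theta_0)=0$, and that the Jacobian $D=D_h(\theta_0)$ has full row rank. Let the $d\ge1$ columns of $E$ span $\ker D$, with $E^\top JE=I$. Near $\theta_0$, the constraint set has a $C^2$ chart $\psi$ with $\psi(0)=\theta_0$ and $\psi(z)-\theta_0-Ez\perp\ker D$. Take $\tilde\Theta$ to be the image of a small closed ball about zero. Let $\tilde\Pi_n$ be the constrained posterior, with density proportional to $\pi\prod_if_\theta(X_i)$ with respect to surface measure.

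**Corollary 2.** *Suppose that Condition 1 holds with $\Sigma=J$ and that $\log\pi$ is continuous. Let $\hat\theta_n$ be strongly consistent with $h(\hat\theta_n)=0$. Assume that the component of $n^{1/2}S_n(\hat\theta_n)$ tangent to $\tilde\Theta$ at $\hat\theta_n$ tends to zero almost surely.*

*(i) Almost surely, the conditional law of $n^{1/2}(\check\theta_n-\hat\theta_n)$ converges weakly to $N(0,V)$, where*
$$V=J^{-1}-J^{-1}D^\top(DJ^{-1}D^\top)^{-1}DJ^{-1}.$$

*(ii) If $\log\pi$ is $C^2$, then almost surely the orthogonal projection of this vector on $\ker D$ converges to $N(0,V)$ in total variation, and $d_{\rm TV}(B_n,\tilde\Pi_n)\to0$.*

*(iii) Suppose that the model and prior, written in the chart, satisfy the assumptions of Corollary 1(ii) in dimension $d$, and that the log surface element has gradient of norm at most $Md$. Then $\mathbb E\,d_{\rm TV}(B_n,\tilde\Pi_n)\le Cdn^{-1/2}$, whatever the value of $p$.*

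Part (i) recovers Theorem 2 of Rosen and Xu under weaker assumptions, since their requirement on $\hat\theta_n$ implies ours. Their convergence has to be read as weak convergence, because draws on a circle miss the tangent line that carries the limit. The first example in the proof of Theorem 3 shows that the rate in (iii) is sharp.

## 4 Examples

Consider logistic regression, in coordinates where the Fisher information is the identity, with sub-Gaussian covariates $x$. Condition 2 holds with the seminorm $|x^\top u|$. With a flat prior, Theorem 2 gives the following sufficient sample sizes.

| Constraint | Bound on $\kappa$ | Sample size |
|---|---|---|
| Order, shape or other convex restrictions | $1$ | $n\gg p^2$ |
| $k$ choices, each between two convex restrictions | $1+k$ | $n\gg p^2k$ |
| At most $s$ nonzero coefficients | $1+s\log(ep/s)$ | $n\gg p^2s\log(ep/s)$ |
| Low rank, or any other closed set | $p$ | $n\gg p^3$ |

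In fixed dimension, adding a fixed lasso, SCAD or MCP penalty leaves $K$ unchanged for large $n$. These penalties become convex once a fixed quadratic is added.

## 5 Discussion

CWBB approximates a projected posterior on every closed constraint set. It approximates the constrained posterior on smooth manifolds, but generally not at active inequalities. Our results describe the law of the draws and do not assert frequentist coverage at boundary points.

Theorem 3 is a worst-case statement. For large $K$ it uses a model built for the purpose, and particular models and sets may admit better rates. Outside the manifold case our bounds involve the ambient dimension, so sparse problems with $p>n$ remain open. So do losses without second derivatives.

# Supplementary Material

## A Proof of Main Results

### A.1 Proof Preliminaries

Norms are Euclidean or operator norms. The vector $Z$ is standard normal, with law $\gamma$ and density $\phi$. We write $w_i=Y_i/\bar Y$ for independent unit exponentials $Y_i$. Constants may change from line to line.

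**Condition 1** (Smoothness). The function $\ell(x,\cdot)$ is $C^2$ on a neighborhood of $U$, and
$$\mathbb E\sup_{\theta\in U}\{\|\nabla\ell(X,\theta)\|^2+\|\nabla^2\ell(X,\theta)\|\}<\infty.$$
The score has mean zero at $\theta_0$, and $J$ and $\Sigma$ are positive definite.

**Condition 2** (Moments). Condition 1 holds with $\Sigma=I$ and $J\succeq I/M$. There are seminorms $\nu_x$, measurable in $x$, such that for all $\theta\in U$ and $u\in\mathbb R^p$,
$$|u^\top\nabla\ell(x,\theta_0)|\le\nu_x(u),\qquad|u^\top\nabla^2\ell(x,\theta)u|\le\nu_x(u)^2,$$
$$|u^\top\{\nabla^2\ell(x,\theta)-\nabla^2\ell(x,\theta_0)\}u|\le\nu_x(\theta-\theta_0)\,\nu_x(u)^2.$$
In addition, one of the following holds:

- (a) $p\le M$ and $\mathbb E\sup_{\|u\|=1}\nu_X(u)^6\le M$;
- (b) $\mathbb E\exp\{\nu_X(u)^2/M^2\}\le2$ for every unit vector $u$.

Total variation is invariant under linear changes of coordinates, so we take $\Sigma=I$ throughout. Under Condition 1 alone this may turn $U$ into an ellipsoid, which does not affect the proofs. We quote three results.

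**Lemma 1** (Alexandrov's theorem; Villani, 2009, Theorem 14.25). *Any selection from the subdifferential of a finite convex function on $\mathbb R^p$ is differentiable almost everywhere, with a symmetric positive semidefinite derivative.*

**Lemma 2** (Area formula; Federer, 1969, 3.1.8 and 3.2.5). *Let $O\subset\mathbb R^p$ be open, and let $\Lambda:O\to\mathbb R^p$ be Borel, injective and differentiable almost everywhere. Then $\int f\ge\int_O(f\circ\Lambda)|\det D\Lambda|$ for Borel $f\ge0$. Equality holds for a bi-Lipschitz bijection of $\mathbb R^p$.*

**Lemma 3** (Gaussian isoperimetry; Bakry and Ledoux, 1996; Caffarelli, 2000). *If $\gamma'$ is $N(\Delta,I)$ conditioned on a closed ball, then $\int|f-\int f\,d\gamma'|\,d\gamma'\le C\int\|\nabla f\|\,d\gamma'$ for $f\in C^1$, with $C$ absolute. In particular, if $dQ/d\gamma'\propto e^F$ with $F\in C^1$, then $d_{\rm TV}(Q,\gamma')\le C\,\mathbb E_Q\|\nabla F\|$.*

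### A.2 Proof of Theorem 1

The proof has two ingredients. Lemma 4 shows that the minimizer of an arbitrary function under a Gaussian tilt is stable in total variation. Lemma 5 extracts a nearly Gaussian tilt from the Dirichlet weights.

The first lemma adapts the contact-set argument behind the Alexandrov–Bakelman–Pucci estimate (see Savin, 2007). Its third step uses Gaussian changes of variables in the manner of Ramer (1974) and Üstünel and Zakai (2000).

**Lemma 4.** *Let $T\subset\mathbb R^p$ be compact and convex with $0\in T$. Let $0<\mu\le1$, $\rho\ge p^{1/2}$, $\varepsilon>0$ and $R=\varepsilon^{-1/2}$. Let $G:T\to(-\infty,\infty]$ be lower semicontinuous, with*
$$G(0)=0,\qquad G(t)\ge\mu(\|t\|^2-\rho^2).$$
*If $K<\infty$, assume that $G=\min_{j\le K}G_j$, with each $G_j-\mu\|\cdot\|^2$ convex and lower semicontinuous. Let $r(t,\lambda)$ be $C^2$ near $T\times\mathbb R^p$, with $\nabla_tr(0,0)=0$. Suppose that, for $t\in T$ and $\|\lambda\|\le R$,*
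$$\|\nabla_t^2r\|\le\mu,\tag{4}$$
$$\max(\|\nabla_t^2r\|,\|\partial_\lambda\nabla_tr\|)\le\varepsilon(\rho+\|t\|+\|\lambda\|)\quad\text{if also }\|t\|\le R.\tag{5}$$
*Let $\tau_r(\lambda)$ be a Borel choice of minimizer of $G(t)-\lambda^\top t+r(t,\lambda)$, and define $\tau_0$ likewise with $r=0$. Then the laws of $\tau_r(Z)$ and $\tau_0(Z)$ are within $C\varepsilon\rho^2\kappa^{1/2}$ in total variation, where $C$ depends only on $\mu$.*

*Proof.* If $\nabla^2F\succeq-\mu I$ on $T$, comparison with $t=0$ shows that every minimizer of $G+F$ satisfies
$$\|t\|\le2\|\nabla F(0)\|/\mu+2\rho.\tag{6}$$
Let $c_1>0$ be a small constant depending on $\mu$. We may assume $\rho\le c_1R/4$, since otherwise the claim is trivial. For $s\in[\rho,c_1R]$, set
$$L=8/\mu+2,\qquad\eta=(L+3)\varepsilon s,\qquad\sigma=4L\eta s.$$
Choose $c_1$ so that $Ls\le R$, $2\eta\le\mu$ and $\sigma\le1/2$ for all such $s$. Both derivatives in (5) are at most $\eta$ when $\|t\|\le Ls$ and $\|\lambda\|\le2s$. In that region $\|\nabla_tr\|\le\eta(\|t\|+\|\lambda\|)$.

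*Step 1: a change of tilt.* Let $P(y)$ be a Borel choice of minimizer of $G(t)-\eta\|t\|^2-y^\top t$. It does not depend on $r$. By (6), $\|P(y)\|\le Ls$ for $\|y\|<s$. The same bound holds for every minimizer of $G(t)-\lambda^\top t+r(t,\lambda)$ when $\|\lambda\|\le2s$.

For $\|y\|<s$, let $\Lambda(y)$ be the solution of
$$\lambda=y+2\eta P(y)+\nabla_tr(P(y),\lambda),\qquad\|\lambda\|\le2s.\tag{7}$$
The right side is a contraction in $\lambda$ and stays within $(3L+2)\eta s\le\sigma$ of $y$. Hence the solution exists and is unique, and $u(y)=\Lambda(y)-y$ has norm at most $\sigma$.

At $\lambda=\Lambda(y)$, split the objective as
$$\{G(t)-\eta\|t\|^2-y^\top t\}+\{\eta\|t\|^2+(y-\lambda)^\top t+r(t,\lambda)\}.$$
The first term is minimized at $P(y)$. The second is strictly convex on $T\cap\{\|t\|\le Ls\}$, and by (7) its gradient vanishes at $P(y)$. So $P(y)$ is the unique minimizer of the sum, and
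$$\tau_r(\Lambda(y))=P(y).\tag{8}$$
Thus $\Lambda(y)$ determines $P(y)$, and then determines $y$ through (7). It follows that $\Lambda$ is injective.

*Step 2: the Jacobian for arbitrary $G$.* The vector $P(y)$ is a subgradient of the convex function $y\mapsto\max_t\{y^\top t+\eta\|t\|^2-G(t)\}$. By Lemma 1 and the implicit function theorem, $\Lambda$ is differentiable almost everywhere, with
$$(I-\partial_\lambda\nabla_tr)\,D\Lambda=I+(2\eta I+\nabla_t^2r)\,DP.$$
A product of two positive semidefinite matrices has nonnegative real eigenvalues. The right side therefore has determinant at least one, however large $DP$ may be. Hence $|\det D\Lambda|\ge(1+\eta)^{-p}$.

Put $H=(\phi\circ\Lambda)|\det D\Lambda|/\phi$ on $\|y\|<s$, and $H=1$ elsewhere. Since $\eta p\le\sigma p^{1/2}$,
$$-\log H\le\sigma\|y\|+\sigma^2/2+\sigma p^{1/2}.$$
When $\kappa=p$, this proves
$$\|(1-H)_+\|_{L^2(\gamma)}\le C\sigma\kappa^{1/2}.\tag{9}$$

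*Step 3: the Jacobian for $K$ convex pieces.* Suppose that $\kappa=1+\log K<p$. Partition $\{\|y\|<s\}$ into Borel cells $A_j$ on which $G(P(y))=G_j(P(y))$. On $A_j$, the point $P(y)$ minimizes the $\mu$-strongly convex function $G_j(t)-\eta\|t\|^2-y^\top t$. So $P$ is $\mu^{-1}$-Lipschitz on $A_j$. By (7), $u$ is Lipschitz there with constant
$$2\eta(3/\mu+1)\le\sigma p^{-1/2}.$$
Extend $u|_{A_j}$ to $\mathbb R^p$ by Kirszbraun's theorem, and project its values onto the ball of radius $\sigma$. The resulting map $u_j$ has the same Lipschitz bound, and $Du_j=Du$ almost everywhere on $A_j$.

Let $\zeta_j(y)=y^\top u_j(y)-\operatorname{div}u_j(y)$. If $|a|\sigma p^{-1/2}\le1/2$, then $y\mapsto y-au_j(y)$ is a bi-Lipschitz bijection. Apply the inequality $|\log(1+z)-z|\le|z|^2$, valid for complex $|z|\le1/2$, to the eigenvalues of $-aDu_j$. This gives
$$\log\frac{\phi(y-au_j)\det(I-aDu_j)}{\phi(y)}\ge a\zeta_j-\tfrac32a^2\sigma^2.\tag{10}$$
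By Lemma 2, the ratio on the left has $\gamma$-integral one. Taking $a=\kappa^{1/2}/(2\sigma)$ yields $\mathbb Ee^{a\zeta_j(Z)}\le e^{3\kappa/8}$. As $K\le e^\kappa$,
$$\mathrm{pr}\{a\max_j\zeta_j(Z)>2\kappa+x\}\le e^{-x}.$$
Hence $\|(\max_j\zeta_j)_+\|_{L^2(\gamma)}\le8\sigma\kappa^{1/2}$. Taking $a=-1$ in (10) gives $-\log H\le\zeta_j+\frac32\sigma^2$ almost everywhere on $A_j$. So (9) holds in this case too.

*Step 4: summing over shells.* The functions $\chi_k(y)=(1-|\,\|y\|/\rho-k\,|)_+$, for integers $k\ge0$, sum to one and are $1$-Lipschitz. For each $k$ with $s_k=(k+1)\rho\le c_1R$, apply Steps 1–3 with $s=s_k$, and write $P_k$ for the map $P$. For a Borel set $A$, Lemma 2, (8) and (9) give
$$\begin{aligned}\mathbb E\{\mathbf 1_A(\tau_r(Z))\chi_k(Z)\}&\ge\int_{\|y\|<s_k}\mathbf 1_A(P_k)\,(\chi_k\circ\Lambda)\,H\,d\gamma\\&\ge\mathbb E\{\mathbf 1_A(P_k(Z))\chi_k(Z)\}-C\varepsilon s_k^2\kappa^{1/2}\,\gamma(\chi_k>0)^{1/2}.\end{aligned}$$
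The second line uses $(\chi_k\circ\Lambda)H\ge\chi_k-\sigma-(1-H)_+$ on $\{\chi_k>0\}$ and the Cauchy–Schwarz inequality.

For $k\ge2$, Gaussian concentration gives $\gamma(\chi_k>0)\le e^{-(k-2)^2/2}$. Summing over the admissible $k$, we obtain
$$\mathrm{pr}\{\tau_r(Z)\in A\}\ge m(A)-C\varepsilon\rho^2\kappa^{1/2},\qquad m(A)=\sum_k\mathbb E\{\mathbf 1_A(P_k(Z))\chi_k(Z)\}.$$
The measure $m$ does not depend on $r$, and its mass is at least $\gamma(\|y\|\le c_1R/2)\ge1-Cp\varepsilon$. Apply the last display to $\tau_r$ and $A$, and then to $\tau_0$ and $A^c$. Adding the two inequalities proves the lemma. ∎

The next lemma uses the Lagrange multiplier of empirical likelihood (Owen, 1990) as a coordinate on the simplex.

**Lemma 5.** *Let $a_1,\dots,a_n\in\mathbb R^p$ satisfy $\sum_i a_i=0$ and $\sum_i a_ia_i^\top=I$. Put $\alpha=\max_i\|a_i\|$ and suppose that $p\alpha^2\le1/64$. The weights have a unique representation*
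$$w_i=v_i(1+a_i^\top\lambda_w),\qquad v_i>0,\quad\sum_iv_ia_i=0,\quad\sum_iv_i=n.$$
*The conditional law $q_v$ of $\lambda_w$ given $v$ satisfies $q_v(\|\lambda\|\le4p^{1/2})\ge1/2$. Define*
$$\Gamma_v=\sum_iv_ia_ia_i^\top,\qquad\beta_v=\sup_{\|u\|=1}\sum_i(1+v_i)|a_i^\top u|^3.$$
*If $\Gamma_v\succeq I/2$, then $d_{\rm TV}(q_v,\gamma)\le Cp(\beta_v+\alpha^2)$.*

*Proof.* Write $x_i=a_i^\top\lambda$. The polytope $O=\{\lambda:\min_ix_i>-1\}$ is bounded. On it, $\sum_iw_i\log(1+x_i)$ is strictly concave and tends to $-\infty$ at the boundary. Its unique critical point is $\lambda_w$, which gives the representation.

Let $A$ be the matrix with rows $a_i^\top$. The same argument shows that $Y_i=y_i(1+x_i)$ defines a bijection from $\{y>0:A^\top y=0\}\times O$ onto $(0,\infty)^n$. Its differential is
$$\operatorname{diag}(1+x_i)\,[\,dy+\operatorname{diag}\{y_i/(1+x_i)\}A\,d\lambda\,].$$
The bracket is block triangular with respect to $\mathbb R^n=\ker A^\top\oplus\operatorname{ran}A$. Also $\sum_iY_i=\sum_iy_i$, so the exponential density does not involve $\lambda$. Since $v$ is proportional to $y$,
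$$q_v(\lambda)\propto\prod_i(1+x_i)\,\det\Omega(\lambda),\qquad\Omega(\lambda)=\sum_i\frac{v_ia_ia_i^\top}{1+x_i},\qquad\lambda\in O.$$
By the Cauchy–Binet formula, this density is a polynomial on $O$.

The leverages $b_i=v_ia_i^\top\Omega^{-1}a_i/(1+x_i)$ lie in $[0,1]$ and sum to $p$. Differentiation gives
$$\nabla\log q_v=\sum_i\frac{(1-b_i)a_i}{1+x_i}=-\lambda+\sum_i\frac{(x_i^2-b_i)a_i}{1+x_i}.\tag{11}$$
Using $\sum_ix_i=0$, we find
$$\begin{aligned}-\lambda^\top\nabla\log q_v&=\sum_i\frac{(1-b_i)x_i^2}{1+x_i}+\sum_ib_ix_i\\&\ge\frac{(1-p\alpha^2)\|\lambda\|^2}{1+\alpha\|\lambda\|}-p\alpha\|\lambda\|\ \ge\ \tfrac14\min(\|\lambda\|^2,\alpha^{-2})-p.\end{aligned}$$
As $O$ is convex and contains zero, the divergence theorem gives $\int_O\operatorname{div}(\lambda q_v)\ge0$. The left side above therefore has mean at most $p$, and
$$\mathbb E_{q_v}\min(\|\lambda\|^2,\alpha^{-2})\le8p.\tag{12}$$
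Markov's inequality gives $q_v(\|\lambda\|\le4p^{1/2})\ge1/2$.

The ball $\|\lambda\|\le1/(2\alpha)$ thus has $q_v$-probability at least $1/2$. Its complement has probability at most $32p\alpha^2$ under both $q_v$ and $\gamma$. If $\Gamma_v\succeq I/2$, then on this ball $\Omega\succeq I/3$ and $b_i\le6v_i\|a_i\|^2$. Expanding $\|a_i\|^2$ in coordinates and applying Hölder's inequality in (11), we get
$$\|\nabla\log(q_v/\phi)\|\le2\beta_v(\|\lambda\|^2+6p).$$
Lemma 3 and (12) complete the proof. ∎

We now express (1) in these coordinates. Take a center $\theta_c\in U$ at which $g$ is finite and for which (3) holds with $\theta_c$ in place of $\theta_0$. Only Corollary 2 uses $\theta_c\ne\theta_0$. Let $s_i=\nabla\ell_i(\theta_c)$, with mean $\bar s$ and empirical covariance $\Sigma_n=n^{-1}\sum_i(s_i-\bar s)(s_i-\bar s)^\top$. Define
$$a_i=n^{-1/2}\Sigma_n^{-1/2}(s_i-\bar s),\quad\Delta=n^{1/2}\bar s,\quad\theta_t=\theta_c+n^{-1/2}t,\quad T=n^{1/2}(U-\theta_c),$$
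$$G(t)=\tfrac12t^\top Jt-\Delta^\top t+g(\theta_t)-g(\theta_c),$$
$$r_v(t,\lambda)=-\sum_iv_i(1+a_i^\top\lambda)\{\ell_i(\theta_t)-\ell_i(\theta_c)\}-\tfrac12t^\top Jt+(\Delta+\lambda)^\top t.$$
Problem (1) is exactly the minimization of $G(t)-\lambda_w^\top t+r_v(t,\lambda_w)$. Let $Q_n^c$ be the law of $\theta_c+n^{-1/2}\tau_0(Z)$. It equals $Q_n$ when $\theta_c=\theta_0$.

Put $\mu=\min\{1,\lambda_{\min}(J)/4\}$. By (3),
$$G(t)\ge\mu\|t\|^2-2\|\Delta\|^2/\lambda_{\min}(J)-Mp.$$
So $G$ satisfies the assumptions of Lemma 4 whenever $\rho^2\ge C_0(p+\|\Delta\|^2)$, for a constant $C_0\ge1$ depending only on $M$ and $\mu$.

The identities $\sum_iv_ia_i=0$ and $\sum_iv_i=n$ give $\nabla_tr_v(0,0)=0$ and
$$\nabla_t^2r_v=-n^{-1}\sum_iv_i(1+a_i^\top\lambda)\nabla^2\ell_i(\theta_t)-J,\tag{13}$$
$$\partial_\lambda\nabla_tr_v=I-\Sigma_n^{1/2}\Gamma_v-n^{-1/2}\sum_iv_i\{\nabla\ell_i(\theta_t)-s_i\}a_i^\top.\tag{14}$$

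Call $(\varepsilon,\rho)$ *valid* for $v$ if $r_v$ satisfies (4) and (5), and
$$\rho^2\ge C_0(p+\|\Delta\|^2),\qquad\Gamma_v\succeq I/2,\qquad\max(\beta_v,\alpha^2)\le\varepsilon.$$
Let $\mathcal D(v)$ be the infimum of $\min(1,\varepsilon\rho^2\kappa^{1/2})$ over valid pairs, with $\mathcal D(v)=1$ if there are none. Validity is preserved when $\varepsilon$ or $\rho$ increases, so rational pairs suffice and $\mathcal D$ is measurable. It does not depend on $(\tilde\Theta,\pi)$.

**Lemma 6.** *If $\Sigma_n$ is invertible and $p\alpha^2\le1/64$, then*
$$d_{\rm TV}(B_n,Q_n^c)\le C\,\mathbb E\{\mathcal D(v)\mathbf 1(\|\lambda_w\|\le4p^{1/2})\mid X_{1:n}\}.$$

*Proof.* Condition on $v$ and take a valid pair. Replacing $\lambda_w$ by $Z$ costs at most $Cp\varepsilon$, by Lemma 5. Replacing $r_v$ by zero then costs at most $C\varepsilon\rho^2\kappa^{1/2}$, by Lemma 4. Averaging over $v$ gives the bound $C\,\mathbb E\{\mathcal D(v)\mid X_{1:n}\}$. The indicator has conditional mean at least $1/2$ given $v$, so inserting it costs a factor of two. ∎

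*Proof of Theorem 1.* We allow any data-dependent centers with $\theta_c\to\theta_0$ almost surely. Choose $U$ so that $\|\mathbb E\nabla^2\ell(X,\theta)+J\|\le\mu/2$ on $U$, and let $e_i=\sup_U\|\nabla^2\ell_i\|$.

By Condition 1, the uniform strong law applies to $\nabla\ell_i$, $\nabla\ell_i\nabla\ell_i^\top$, $\nabla^2\ell_i$ and $e_i$, with or without the factor $Y_i$. Also $\max_{i\le n}\sup_U\|\nabla\ell_i\|=o(n^{1/2})$ almost surely. Hence, almost surely,
$$\Sigma_n\to I,\qquad\alpha\to0,\qquad\Gamma_w\to I,\qquad n^{-1}\sum_iw_ie_i=O(1),$$
and $n^{-1}\sum_iw_i\nabla^2\ell_i\to\mathbb E\nabla^2\ell$ uniformly on $U$.

Fix $\varepsilon>0$. If $\|\lambda_w\|\le4p^{1/2}$ and $\|\lambda\|\le R$, then $v_i(1+a_i^\top\lambda)/w_i\to1$ uniformly in $i$ and $\lambda$. It follows that $\Gamma_v\to I$ and $\beta_v\le\alpha(1+\|\Gamma_v\|)\to0$.

The norm of (13) is at most $\mu/2+o(1)$ on $T$, and it tends to zero uniformly for $\|t\|\le R$. The last term of (14) has norm at most $\alpha\|t\|n^{-1}\sum_iv_ie_i$, so (14) also tends to zero uniformly for $\|t\|\le R$.

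Thus $\varepsilon$ and $\rho^2=C_0(p+\|\Delta\|^2)$ are eventually valid whenever $\|\lambda_w\|\le4p^{1/2}$. Lemma 6, Fubini's theorem and bounded convergence give, almost surely,
$$\sup_{(\tilde\Theta,\pi)}d_{\rm TV}(B_n,Q_n^c)\le C\varepsilon p^{1/2}(p+\|\Delta\|^2)+o(1).\tag{15}$$
For $\theta_c=\theta_0$, the vector $\Delta$ is bounded in probability. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.3 Proof of Theorem 2

Here $\theta_c=\theta_0$, $\nu_i=\nu_{X_i}$, and constants depend only on $M$. Let $W$ be $p^{1/2}$ plus the sum of the six norms $\|n^{-1/2}\sum_iy_i\zeta_i\|$. In these, $y_i$ is either $1$ or $w_i$, and $\zeta_i$ is one of
$$s_i,\qquad s_is_i^\top-I,\qquad\nabla^2\ell_i(\theta_0)+J.$$

**Lemma 7.** *If $p^2\le n$, there is an event $\mathcal E$ with $\mathrm{pr}(\mathcal E^c)\le Cn^{-1/2}$ and $\mathbb E(W^2\mathbf 1_{\mathcal E})\le Cp$, on which*
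$$\max_i\sup_{\|u\|=1}\nu_i(u)\le Cn^{1/4},\qquad\sup_{\|u\|=1}n^{-1}\sum_i(1+w_i)\nu_i(u)^3\le C.\tag{16}$$

*Proof.* Include $\bar Y\ge1/2$ in $\mathcal E$, so that $w_i$ may be replaced by $Y_i$. Under Condition 2(a), the bounds in (16) follow from Markov's and Chebyshev's inequalities. The bound on $W$ follows by computing variances.

Under Condition 2(b), also include $\max_iY_i\le L=2\log n$ in $\mathcal E$, and put $Y_i'=Y_i\mathbf 1(Y_i\le L)$. We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If independent variables satisfy $\mathbb E|V_i|^k\le Ck!\,b^{k-2}$ for all $k\ge2$, then their centered sum exceeds $C\{(nx)^{1/2}+bx\}$ in absolute value with probability at most $2e^{-x}$.

A seminorm is bounded on the unit sphere by twice its maximum on a $1/2$-net, and there is such a net with at most $5^p$ points. A union bound gives the first part of (16), because $p+\log n\le Cn^{1/2}$.

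The cube root of the average in (16) is also a seminorm. For a fixed unit vector $u$, the variables $(1+Y_i')\nu_i(u)^3\mathbf 1\{\nu_i(u)\le Cn^{1/4}\}$ have bounded mean and satisfy the moment condition with $b=CLn^{1/4}$. Take $x=p\log5+\log n$. Then $(x/n)^{1/2}+bx/n\le C$, which gives the second part of (16).

Finally, let $\zeta_i(u)$ be $u^\top\zeta_i$ or $u^\top\zeta_iu$, as appropriate. It is centered, sub-exponential and independent of $Y_i$. Both $\zeta_i(u)$ and $Y_i'\zeta_i(u)$ are therefore centered and satisfy the moment condition with $b=CL$. A $1/4$-net with at most $9^p$ points shows that, except with probability $Ce^{-x}$,
$$W\mathbf 1_{\mathcal E}\le C\{(p+x)^{1/2}+L(p+x)n^{-1/2}\}\le C(p^{1/2}+x).$$
Integrating in $x$ finishes the proof. ∎

*Proof of Theorem 2.* We may assume $p\le cn^{1/2}$ for a small constant $c$, since otherwise the bound is trivial. The event $\mathcal E'=\mathcal E\cap\{W\le n^{1/4}\}$ fails with probability at most $Cpn^{-1/2}$. On $\mathcal E'$,
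$$\|\Sigma_n-I\|+\|\Gamma_w-I\|\le CWn^{-1/2},\qquad\alpha\le Cn^{-1/4},$$
so the assumptions of Lemma 6 hold.

Work on $\mathcal E'\cap\{\|\lambda_w\|\le4p^{1/2}\}$. There $v_i\le2w_i$, and $n^{1/2}|a_i^\top u|\le\nu_i(u')+\|u'\|$ with $u'=\Sigma_n^{-1/2}u$. Consider a product of three factors, each of the form $\nu_i(u)$ or $n^{1/2}|a_i^\top u|$ for some unit vector $u$. By (16) and Hölder's inequality, its average over $i$ with weights $1+v_i$ is at most $C$. In particular,
$$\beta_v\le Cn^{-1/2},\qquad\|\Gamma_v-\Gamma_w\|\le\beta_v\|\lambda_w\|\le CWn^{-1/2}.$$

In (13), substitute $v_i(1+a_i^\top\lambda)=w_i+v_ia_i^\top(\lambda-\lambda_w)$, and compare $\nabla^2\ell_i(\theta_t)$ with $\nabla^2\ell_i(\theta_0)$ in the sum weighted by $w_i$. In (14), use $|u_1^\top\nabla^2\ell_i\,u_2|\le2\nu_i(u_1)\nu_i(u_2)$, which follows by polarization. The same Hölder bound then gives, for all $t\in T$ and all $\lambda$,
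$$\max(\|\nabla_t^2r_v\|,\|\partial_\lambda\nabla_tr_v\|)\le Cn^{-1/2}(W+\|t\|+\|\lambda\|).\tag{17}$$

Take $\varepsilon=C_1n^{-1/2}$ and $\rho=C_1W$, with $C_1$ large. Then (5) holds. For $\|\lambda\|\le R$, the right side of (17) is at most $C(r_0+2n^{-1/4})$, which is at most $\mu/2$ when $r_0$ and $c$ are small. So (4) holds and the pair is valid. Lemma 6 now bounds the expected supremum by
$$C\,\mathrm{pr}(\mathcal E'^c)+C(\kappa/n)^{1/2}\,\mathbb E(W^2\mathbf 1_{\mathcal E})\le Cp(\kappa/n)^{1/2}.\qquad∎$$

### A.4 Proof of Theorem 3

In both constructions $\theta_0=0$, $X_i\sim N(0,I_p)$ and the prior is flat. Let $\kappa_0$ be a large absolute constant.

*The case $\kappa\le\kappa_0$.* Take $f_\theta=N(\theta,I)$ and $\tilde\Theta=U$. By Markov's inequality, removing the restriction to $U$ changes the expected distance by $O(p/n)$. Without that restriction, $Q_n=N(\bar X,I/n)$, which is also the exact posterior.

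Let $\mathbf X$ be the $n\times p$ data matrix. For a draw $\theta$, put $t=n^{1/2}(\theta-\bar X)$, and consider the unconditional law of $\|\mathbf Xt\|^2/\|t\|^2$. Under $Q_n$, the vector $t$ is independent of $\mathbf X$, so this law is $\chi_n^2$.

Under $B_n$ we have $t=n^{-1/2}\mathbf X^\top(w-\mathbf 1)$. Given $w$, rotate the rows of $\mathbf X$ so that $t$ is proportional to the first row. That row contributes $\chi_p^2$, and the others contribute an independent $\chi_{n-1}^2$. Hence, with independent summands,
$$\mathbb E\,d_{\rm TV}(B_n,Q_n)\ge\mathrm{pr}(\chi_n^2\le n<\chi_n^2+\chi_{p-1}^2)-O(p/n)\ge cpn^{-1/2}.$$
The last step uses $\mathrm{pr}(\chi_{p-1}^2\ge p-1)\ge c$ and the lower bound $cn^{-1/2}$ for the density of $\chi_n^2$ on $[n-n^{1/2},n]$.

*The case $\kappa>\kappa_0$.* Let $m=\lfloor p/2\rfloor$, and write vectors as $t=(t',t'')\in\mathbb R^m\times\mathbb R^{p-m}$. A maximal symmetric $1/2$-separated subset of the unit sphere of $\mathbb R^m$ is a $1/2$-net. It has at least $e^{m/3}$ points, since a cap of radius $1/2$ has measure at most $e^{-m/3}$. Choose a symmetric subset $e_1,\dots,e_L$ with $L\le K-1$ and $\log L\ge c\kappa$.

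In this construction $Z$ is $m$-dimensional. By symmetry, $\max_je_j^\top Z\ge0$. By Sudakov's minoration and Gaussian concentration, this maximum exceeds $c\kappa^{1/2}$ with probability at least $1/2$.

Let $\operatorname{gap}(z)$ be the difference between the two largest values of $e_j^\top z$, and let $A_j$ be the cone on which index $j$ gives the largest value. If $z\in A_j$ and $\operatorname{gap}(z)>2\delta$, then $z-\delta e_j\in A_j$. Therefore
$$\mathrm{pr}\{\operatorname{gap}(Z)>2\delta\}\le\sum_j\gamma(A_j+\delta e_j)\le\mathbb E\exp(-\delta\max_je_j^\top Z),$$
and so
$$\mathrm{pr}\{\operatorname{gap}(Z)\le2\delta\}\ge c\min(1,\delta\kappa^{1/2}).\tag{18}$$

Put $\vartheta_j=\frac12(m/n)^{1/2}e_j$ and
$$\tilde\Theta=\{0\}\cup\bigcup_{j\le L}\{\theta:\theta'=\vartheta_j,\ \|\theta''\|^2\le m/n\}.$$
This is a union of at most $K$ convex sets, and it lies in $U$ for large $n$. For labels $\iota_j\in\{0,1\}$ and $b=(m/n)^{1/2}/10$, define
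$$F(\theta)=b^3\sum_j\iota_j\,(1-\|\theta'-\vartheta_j\|^2/b^2)_+^3.$$
The summands have disjoint supports that avoid zero. The Hessian of $F$ is bounded and Lipschitz in operator norm, with absolute constants.

Model 0 is $N(\theta,I)$. Model 1 has density $e^{-F(\theta)}\phi(x-\theta)$ on $\mathbb R^p$, and puts its remaining mass on an extra point that has probability zero under $\theta_0$. Both models are correctly specified and satisfy Condition 2(b) with $\nu_x(u)=|x^\top u|+C\|u\|$. They have the same $Q_n$.

Run both bootstraps with the same data and weights, and let $z=n^{-1/2}\sum_iw_iX_i$. In the variable $t=n^{1/2}\theta$, model 0 minimizes $\|t\|^2/2-z^\top t$. Model 1 adds $nb^3$ on the pieces labeled one. Let $A$ be the union of these pieces. Almost surely, if the draw from model 1 lies in $A$, then so does the draw from model 0.

The draw from model 0 lies in $A$ and the draw from model 1 does not whenever the following three events occur.

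1. $\|z''\|^2\ge m$. The best piece then has value at most $m/8-m/2<0$ and beats the origin.
2. The largest and second largest values of $e_j^\top z'$ have labels one and zero, respectively.
3. $\frac12m^{1/2}\operatorname{gap}(z')<nb^3$.

Given $w$, the vector $z$ is $N(0,\sigma^2I)$ with $\sigma^2=n^{-1}\sum_iw_i^2$. Since $\sigma^2\ge1$ and $\mathbb E\sigma^2<2$, we have $\sigma\in[1,2]$ with probability at least $1/2$.

Choose the labels by independent fair coin tosses. Given such a $w$, the three events are independent. The first has probability at least $c$, and the second has probability $1/4$. The third holds when $\operatorname{gap}(z'/\sigma)<mn^{-1/2}/1000$, so by (18) its probability is at least $c\min\{1,p(\kappa/n)^{1/2}\}$.

For some fixed choice of labels, the expected distance between the two bootstrap laws is therefore at least a constant multiple of this quantity. By the triangle inequality, one of the two laws is at least half that far from $Q_n$ in expectation. ∎

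### A.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* In our coordinates $J=\Sigma=I$ and $\mu=1/4$. For later use, we allow a general center $\theta_c$ in part (i). We also allow the posterior density an extra positive $C^1$ factor $\omega$, with $\|\nabla\log\omega\|\le Mp$ in part (ii).

Because $\sum_iw_i=n$, problem (1) is unchanged if we replace $\ell_i$ by $\ell_i+n^{-1}\log\pi$ and make the prior flat. This leaves the $a_i$ and (14) unchanged. It subtracts $n^{-1}\nabla^2\log\pi$ from (13) and adds $n^{-1/2}\nabla\log\pi(\theta_c)$ to $\Delta$.

These changes are $o(1)$ in part (i). In part (ii), where we may assume $p\le cn^{1/2}$, they preserve (17) and the bound $\|\Delta\|\le CW$. The proofs of Theorems 1 and 2 therefore apply, with $Q_n^c$ the nearest-point image of $N(\theta_c+n^{-1/2}\Delta,I/n)$. Measurable maps do not increase total variation, so it remains to compare this normal law with $\Pi_n$.

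Under $\Pi_n$, the density of $t$ is proportional to $\phi(t-\Delta)e^{F(t)}\mathbf 1_T(t)$. In terms of the modified $\ell_i$ and $\Delta$,
$$F(t)=\sum_i\{\ell_i(\theta_t)-\ell_i(\theta_c)\}-\Delta^\top t+\tfrac12\|t\|^2+\log\frac{\omega(\theta_t)}{\omega(\theta_c)}.$$

In part (i), the uniform strong law shows that, almost surely, $F\to0$ locally uniformly and eventually $F\le\|t\|^2/8+C$ on $T$. By dominated convergence, the distance to $N(\Delta,I)$ tends to zero along any subsequence on which $\Delta$ is bounded. This proves (i).

In part (ii), the estimate behind (17), with unit weights, gives on $\mathcal E'$
$$\|\nabla F(t)\|\le\|t\|\min\{\tfrac14,\ Cn^{-1/2}(W+\|t\|)\}+Mpn^{-1/2}.$$
The divergence theorem on the ball $T$ gives $\mathbb E_{\Pi_n}\{t^\top(t-\Delta-\nabla F)\}\le p$, and hence $\mathbb E_{\Pi_n}\|t\|^2\le CW^2$. The law $N(\Delta,I)$ puts mass at most $CW^2/n$ outside $T$. Lemma 3 now bounds the distance by $CW^2n^{-1/2}$. Taking expectations proves (ii).

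For (iii), the nearest-point map fixes $\tilde\Theta$ and sends its complement into $\partial\tilde\Theta$, which is null for $\Pi_n(\cdot\mid\tilde\Theta)$. Hence
$$d_{\rm TV}\{\Pi_n^{\rm proj},\Pi_n(\cdot\mid\tilde\Theta)\}=\Pi_n(U\setminus\tilde\Theta),$$
and the triangle inequality finishes the proof. ∎

*Proof of Corollary 2.* The model $z\mapsto\ell(x,\psi(z))$ satisfies Condition 1. Its score covariance is $E^\top JE=I$. Its negative expected Hessian is also $I$, because the term involving $\nabla^2\psi$ multiplies a score of mean zero. In the chart the constraint set is the whole ball, and $\tilde\Pi_n$ is the posterior with $\omega$ equal to the surface element.

Center at $\psi^{-1}(\hat\theta_n)$. Inequality (3) holds there for a large $M$, because $\log\pi\circ\psi$ is bounded. The assumption on $\hat\theta_n$ gives $\Delta\to0$ almost surely. By (15), $d_{\rm TV}(B_n,Q_n^c)\to0$ almost surely.

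By (6) and the continuity of $\log\pi$, we have $\tau_0(y)\to y$ for each $y$. The rescaled chart coordinate $t$ of the draw therefore converges weakly to $N(0,I_d)$. The delta method gives the limit $N(0,EE^\top)$. Both $J^{1/2}EE^\top J^{1/2}$ and $J^{1/2}VJ^{1/2}$ are the orthogonal projection onto $J^{1/2}\ker D$, so $EE^\top=V$. This proves (i).

If $\log\pi$ is $C^2$, apply the proof of Corollary 1(i) at this center. It shows that, almost surely, the laws of $t$ under both $B_n$ and $\tilde\Pi_n$ converge to $N(0,I_d)$ in total variation. The orthogonal projection of $n^{1/2}(\check\theta_n-\hat\theta_n)$ on $\ker D$ is exactly $Et$, which proves (ii).

Part (iii) is Corollary 1(ii) in the chart, with $K=1$ and the factor $\omega$. ∎
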